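# The Exact Range of Safe Weights for Asynchronous Marginal-Cost Pricing under Pointwise Curvature Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Niu and Li allocate a shared resource by moving each user's price a fraction γ of the way toward the provider's marginal cost. For quadratic problems, γ can be chosen from the curvature of the cost relative to that of the utilities. We ask what such ratios guarantee when curvatures vary and updates are asynchronous. We consider smooth problems with scalar allocations and a strictly convex cost, in which a price update uses the current demand of its own user and possibly outdated demands of the others. Suppose that at every allocation, the diagonal entry and the absolute off-diagonal sum in each row of the cost Hessian are at most κ and ω times that user's utility curvature. We prove that a weight γ ∈ (0,1] gives convergence for all such problems and schedules if and only if ω ≤ 1, γ < 2/(1+κ+ω) and γ ≤ (1−e^(−κ/ω))/κ. The last condition does not arise for quadratic utilities. When it alone fails, alternating two individually convergent schedules can oscillate forever. When all three conditions hold strictly, the normalized welfare loss of n users settles below ε after Θ(log n · log(1/ε)) asynchronous epochs in the worst case, for small ε and n ≥ log²(1/ε). Synchronous execution needs no factor log n.**

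## I. Introduction

A provider with a coupled cost can coordinate users with private utilities by posting prices. In the algorithm of Niu and Li [1], each user reports its demand at its current price. The provider then replaces that price by a weighted average of the price and the marginal cost.

Two features make this algorithm attractive. It can run asynchronously, and in quadratic problems its weight depends only on the *ratio* of cost curvature to utility curvature. Beyond quadratics, however, the guarantees in [1] are more restrictive. One compares the cost curvature with the *minimum* utility curvature over the whole feasible interval. The other needs a sign condition on the cross derivatives and a start at a corner. For exponential utilities, such as those in the case study of [1], the minimum curvature can be far below the curvature at the current allocation.

This paper asks which weights are safe when the provider knows only *pointwise* curvature ratios. It is natural to expect the same answer as for quadratics. As observed in [1], the algorithm has two extreme schedules: synchronous execution, and the nonlinear Jacobi algorithm, in which each user iterates to convergence against frozen data. We will see that the quadratic criterion makes both extremes contractions for general utilities.

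The schedules between these extremes behave differently. *First*, we determine the exact set of safe weights over all numbers of users. It involves an additional, exponential constraint that can remove almost half of the quadratic range. *Second*, we show that this constraint is forced by a simple periodic schedule with bounded delays, which alternates a truncated Jacobi step with a synchronous step. *Third*, strictly inside the safe region, we bound the settling time independently of how much the curvatures vary. The bound contains a factor $\log n$, and we prove that this factor is necessary.

The paper is organized as follows. Sec. II defines the problem class, and Sec. III describes the schedules. Sec. IV gives the exact convergence condition, and Sec. V presents the oscillating example. Sec. VI studies convergence speed. Sec. VII discusses related work, and Sec. VIII concludes. Proofs are in the appendices.

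## II. Pricing under Pointwise Curvature Bounds

Following [1], we maximize the social welfare

$$\mathrm{SW}(x)=\sum_{i=1}^n U_i(x_i)-C(x),\qquad x_i\in[a_i,b_i]. \tag{1}$$

All functions are twice continuously differentiable and increasing. The cost $C$ is strictly convex, and the utility curvatures $d_i(x_i)=-U_i''(x_i)$ are positive. We write $c_i=\partial_iC$, $C_{ij}=\partial_i\partial_jC$ and $R_i=\sum_{j\ne i}|C_{ij}|$.

At price $p$, user $i$ demands

$$x_i(p)=\arg\max_{z\in[a_i,b_i]}U_i(z)-pz .$$

This function is continuous. Its slope is $-1/d_i$ where the demand is interior, and it is constant on either side of that range of prices. The optimum $x^*$ and its prices $p^*$ are characterized by $p^*=\nabla C(x^*)$ and $x_i^*=x_i(p_i^*)$.

*Definition 1:* For $\kappa,\omega>0$, the class $\mathcal P(\kappa,\omega)$ consists of all problems (1), with any number of users, such that

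$$C_{ii}(x)\le\kappa\,d_i(x_i),\qquad R_i(x)\le\omega\,d_i(x_i) \tag{2}$$

for every user $i$ and every feasible $x$.

Both sides of each inequality are evaluated at the same point. The ratio $\max d_i/\min d_i$ is unrestricted.

## III. The Algorithm and Its Schedules

### A. Asynchronous Execution

Fix a weight $\gamma\in(0,1]$ and put $\beta=1-\gamma$. Given the price $p$ of user $i$ and a vector $\xi$ of demands of the other users, Algorithm 1 of [1] computes the new price

$$T_i(p,\xi)=\beta p+\gamma\,c_i\big(x_i(p),\xi\big). \tag{3}$$

By (2), the slope of $T_i$ in $p$ lies in $[\beta-\gamma\kappa,\ \beta]$.

We use the totally asynchronous model of [3], in which a user's own demand is current. A *schedule* gives each user $i$ an infinite set of update times. At such a time $t$,

$$p_i(t+1)=T_i\big(p_i(t),\xi\big),\qquad \xi_j=x_j\big(p_j(\tau_{ij}(t))\big),$$

where $0\le\tau_{ij}(t)\le t$ and $\tau_{ij}(t)\to\infty$. At other times, $p_i$ is unchanged. We write $x(t)$ for the demands at prices $p(t)$.

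*Definition 2:* The weight $\gamma$ is *safe* for $\mathcal P(\kappa,\omega)$ if $x(t)\to x^*$ for every problem in the class, every initial price vector and every schedule.

### B. Three Contractive Cases

In the *synchronous* schedule, all users are updated at every step from current demands. The *nonlinear Jacobi* algorithm replaces every $x_i$, in parallel, by the maximizer of $U_i(z)-C(z,x_{-i})$ over $[a_i,b_i]$. Define

$$\theta_1(\omega)=\beta+\gamma\omega,\qquad \theta_2(\omega)=\gamma(\kappa+\omega)-\beta .$$

We call the condition $\theta_0:=\max\{\theta_1(\omega),\theta_2(\omega)\}<1$ the *quadratic criterion*. It says that $\omega<1$ and $\gamma<2/(1+\kappa+\omega)$. The following routine facts serve as a baseline.

*Proposition 1:* Consider a problem in $\mathcal P(\kappa,\omega)$, and suppose $\theta_0<1$.

(a) The synchronous iteration contracts prices in the $\ell_1$ norm with modulus $\theta_0$.

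(b) The Jacobi iteration contracts allocations in the maximum norm with modulus $\omega$.

(c) If the utilities are quadratic, the algorithm converges under every schedule.

*Proof:* See Appendix A. ∎

Parts (a) and (b) use different norms on different variables, so they give no guarantee for a mixture of the two schedules.

## IV. Convergence Conditions

### A. The Exact Region

*Theorem 1:* Let $\kappa,\omega>0$. A weight $\gamma\in(0,1]$ is safe for $\mathcal P(\kappa,\omega)$ if and only if

$$\omega\le1,\qquad \gamma<\frac{2}{1+\kappa+\omega},\qquad \gamma\le\frac{1-e^{-\kappa/\omega}}{\kappa}. \tag{4}$$

Under (4), the prices also converge to $p^*$.

*Proof:* See Appendix B for sufficiency and Appendix C for necessity. ∎

The sufficiency proof selects the user whose *demand* fluctuates most and shows that the range of its *price* must shrink. Define

$$\theta_3(\omega)=\frac{\gamma\kappa}{1-e^{-\kappa/\omega}},\qquad \theta(\omega)=\max\{\theta_1(\omega),\theta_2(\omega),\theta_3(\omega)\}.$$

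Condition (4) is equivalent to $\theta(\omega)\le1$ together with $\theta_2(\omega)<1$. The main estimate is the following.

*Lemma 1:* Consider a problem in $\mathcal P(\kappa,\omega)$. Let $P$ be a closed price interval of length $\pi$ whose image $x_i(P)$ has length $w>0$. Let $\xi,\xi'$ be feasible demands of the other users with $\|\xi-\xi'\|_\infty\le sw$, where $s\ge1$. Then

$$T_i(p,\xi)-T_i(p',\xi')\le\theta(s\omega)\,\pi\qquad\text{for all }p,p'\in P .$$

Equality is possible only if $\theta(s\omega)=\theta_2(s\omega)$.

*Proof:* See Appendix B. ∎

### B. A Row-Sum Condition

The same choice of user gives a sufficient condition that does not bound $C_{ii}$ and $R_i$ separately.

*Proposition 2:* Consider a problem (1) in which, for every $i$ and every feasible $x$,

$$R_i(x)<d_i(x_i)+C_{ii}(x),\qquad \gamma\sum_{j=1}^n|C_{ij}(x)|<d_i(x_i). \tag{5}$$

Then prices and demands converge to $p^*$ and $x^*$ from every start and under every schedule.

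*Proof:* See Appendix B. ∎

At $\gamma=1$, the second inequality implies the first. Hence the minimum over the feasible interval in [1, Proposition 2] can be replaced by the value at the current point, and asynchronous convergence still holds. The right side of the second inequality cannot be multiplied by any constant larger than one. This follows from Theorem 1 with $\gamma\kappa$ slightly above one and $\omega$ small.

### C. Discussions

The third constraint in (4) is stronger than the second whenever $\kappa\ge1+\omega$. As $\kappa\to\infty$, it halves the admissible range of weights.

The choice $\gamma=0.5$ is recommended in [1] for quadratic problems with $\kappa\le1$. Theorem 1 validates it for general utilities whenever $\omega\le1$. At $\kappa=\omega=1$, the largest safe weight is exactly $1-1/e$.

Since $1-e^{-z}\ge z/(1+z)$, every weight $\gamma\le1/(1+\kappa+\omega)$ is safe when $\omega\le1$. Finally, the sufficiency proof uses only one row of (2) at a time. Each user may therefore have its own triple $(\gamma_i,\kappa_i,\omega_i)$ satisfying (4).

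## V. Alternating Two Convergent Schedules

We now construct the problems that force the third constraint in (4). Given $\kappa_0,\omega_0>0$, put $\ell=\kappa_0/\omega_0$. Take $n$ identical users with $x_i\in[0,\ell]$ and

$$U_i(x_i)=\kappa_0x_i-e^{-x_i},\qquad C(x)=(\kappa_0+1)\sum_ix_i+n\,\Gamma\Big(\frac1n\sum_je^{-x_j}\Big), \tag{6}$$

where $\Gamma(u)=(\kappa_0-\omega_0)u+\omega_0u\log u$. Up to units, these utilities have the form used in the cloud reservation study of [1], with deterministic demand. The cost is different from the one used there.

The schedule has period $m+1$, and every user is updated at every step. The first $m$ updates of a period read the other users' demands from the start of the period, so they form a truncated Jacobi step. The last update is synchronous.

*Proposition 3:* Put $\eta=\omega_0e^{\ell}/n$ and $\zeta=\eta+\beta^m\kappa_0$. Problem (6) belongs to $\mathcal P(\kappa_0+\eta,\omega_0)$. Suppose that $\gamma\kappa_0>1-e^{-\ell}$, and that $n$ and $m$ are large enough that

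$$\zeta<1-e^{-\ell},\qquad 1-\gamma\kappa_0+\zeta\big(\gamma\kappa_0+\gamma\omega_0-\beta\big)\le e^{-\ell}. \tag{7}$$

Start all prices at $\kappa_0+e^{-\ell}$. Then every demand equals $\ell$ at the start of each period, and is at most $-\log(1-\zeta)<\ell$ after $m$ further steps.

*Proof:* See Appendix C. ∎

For a concrete case, take $\gamma=0.5$ and $n=468$, as in [1], with $\kappa_0=2$, $\omega_0=0.8$ and $m=5$. The problem lies in $\mathcal P(2.03,\,0.8)$. Synchronous execution contracts with modulus $0.915$, and the Jacobi algorithm contracts with modulus $0.8$.

Here $\zeta<0.084$ and $0.9\,\zeta<0.082<e^{-2.5}$, so (7) holds. With no delay longer than four steps, every demand therefore moves between $2.5$ and a value below $0.09$ in every period.

## VI. Convergence Speed

We measure asynchronous time in epochs. Times $0=t_0<t_1<\cdots$ form an *epoch sequence* if, for every $k$:

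- every user is updated during $[t_k,t_{k+1})$;
- updates at times $t\ge t_{k+1}$ read only demands from times at least $t_k$.

Every schedule has such a sequence.

We call a problem and its initial prices *normalized* if $b_i-a_i\le1$ for all $i$, and all marginal costs and initial prices lie in $[0,1]$. All later prices then lie in $[0,1]$. A common change of the units of quantity and price leaves $\kappa$ and $\omega$ unchanged.

Let $E(n,\varepsilon)$ be the least $K$ such that

$$\mathrm{SW}(x^*)-\mathrm{SW}(x(t))\le\varepsilon n\qquad\text{for all }t\ge t_K,$$

for every normalized $n$-user problem in $\mathcal P(\kappa,\omega)$, every schedule and every epoch sequence. This is a settling time: the loss must become small and stay small.

*Theorem 2:* Fix $\kappa,\omega>0$ and $\gamma\in(0,1]$ such that all three inequalities in (4) are strict. There are constants $A_1,A_2,\varepsilon_0>0$, depending only on $\gamma,\kappa,\omega$, with the following properties.

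(a) If $n\ge2$ and $0<\varepsilon\le1/2$, then $E(n,\varepsilon)\le A_2\log n\,\log(1/\varepsilon)$.

(b) If $0<\varepsilon\le\varepsilon_0$ and $n\ge\log^2(1/\varepsilon)$, then $E(n,\varepsilon)\ge A_1\log n\,\log(1/\varepsilon)$.

(c) On normalized problems in the class, the synchronous and Jacobi iterations both settle within $A_2\log(1/\varepsilon)$ iterations, for every $n$ and $0<\varepsilon\le1/2$.

*Proof:* See Appendix D. ∎

The upper bound tracks $\max_i\pi_iw_i^{\nu}$, where $\pi_i$ and $w_i$ are the remaining ranges of price and demand, and $\nu$ is of order $\log n$.

The lower bound passes a disturbance through a chain of groups of $N$ users. Each user sees a different mixture of old and new demands. This lets each link amplify the price disturbance by a factor of order $\sqrt N$, while the demand disturbance shrinks by only a constant factor.

## VII. Related Work

The algorithm, its relation to the Jacobi method, and the idea of choosing its weight from relative curvatures are due to Niu and Li [1]. Their journal version [2] also studies asynchronous convergence through contraction mappings. These are the closest works to ours.

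Chazan and Miranker [4] characterized the convergence of linear asynchronous iterations by the spectral radius of the entrywise absolute iteration matrix. The first two constraints in (4), and our examples for them, are instances of their phenomenon. Maximum-norm contractions and nested boxes are the standard nonlinear tools [3], and we use nested boxes as well. Nonlinear diagonal dominance was developed by Moré [5] and applied to asynchronous methods by Frommer [6]. Proposition 1 belongs to this line of work.

In the absence of constraints, the synchronous form of (3) is mirror descent with kernel $-\sum_iU_i$, a correspondence of the kind studied by Bach [7]. Pointwise Hessian comparisons of this sort are known as relative smoothness [8], [9]. Under (2), the standard step in that theory corresponds to $\gamma=1/(1+\kappa+\omega)$. Theorem 1 shows that this step tolerates unbounded delays when $\omega\le1$, and determines how much larger the weight may be.

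Non-quadratic kernels are also known to obstruct acceleration [10], including the entropy kernel [11]. Those lower bounds concern oracle complexity rather than delays. Cheung and Cole [12] analyze asynchronous gradient descent by amortization, in a different timing model. We know of no earlier occurrence of the third constraint in (4), or of the factor $\log n$ in Theorem 2.

## VIII. Concluding Remarks

Pointwise curvature ratios suffice to tune asynchronous marginal-cost pricing, but the weights suggested by quadratic problems can be unsafe. Condition (4) gives the exact range for the class (2). Strictly inside that range, asynchrony multiplies the $O(\log(1/\varepsilon))$ settling bound by a factor of order $\log n$ in the worst case.

The necessity of (4) refers to the whole class, in which $n$ is unbounded. We have not determined the exact region for a fixed number of users, or the convergence rate on the boundary of (4).

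## Appendix A: Proofs of Sec. III

**Proof of Proposition 1:** (a) Vary one price $p_j$. The $j$th output changes at an absolute rate of at most $\max\{\beta,\gamma\kappa-\beta\}$. By symmetry of the Hessian, the other outputs change at a total absolute rate of at most $\gamma R_j/d_j\le\gamma\omega$. These two bounds sum to $\theta_0$. Changing the coordinates one at a time proves the claim.

(b) Move the other demands along the segment from $\xi$ to $\xi'$. The Jacobi response of user $i$ is continuous. Where it is interior, the implicit function theorem bounds its derivative along the segment by

$$\frac{R_i}{d_i+C_{ii}}\,\|\xi-\xi'\|_\infty\le\omega\|\xi-\xi'\|_\infty .$$

If the responses at the two ends differ, then on some subsegment the response passes from one to the other while staying strictly between them. It is interior there, so integration proves the claim.

(c) Each $d_i$ is now constant, and $|\Delta x_j|\le|\Delta p_j|/d_j$. Hence

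$$|\Delta T_i|/d_i\le\theta_0\max_j|\Delta p_j|/d_j .$$

A contraction in a weighted maximum norm converges under every totally asynchronous schedule [3, Ch. 6]. ∎

## Appendix B: Proofs of Sec. IV

**Proof of Lemma 1:** Write $P=[l,l+\pi]$, $p=l+\pi u$ and $p'=l+\pi u'$. Put $k=\gamma\kappa$, $v=\gamma s\omega$ and $\theta=\theta(s\omega)$. For $y\in[0,1]$, define

$$f(y)=T_i(l+\pi y,\xi)/\pi,\qquad g(y)=T_i(l+\pi y,\xi')/\pi .$$

Suppose that $\Delta:=f(u)-g(u')\ge\theta$. It suffices to deduce that $\Delta=\theta_2(s\omega)$.

The slopes of $f$ and $g$ lie in $[\beta-k,\beta]$. Therefore

$$\begin{aligned}f(y)&\ge f(u)+\beta(y-u)-k(y-u)_+,\\ g(y)&\le g(u')+\beta(y-u')+k(u'-y)_+ .\end{aligned} \tag{8}$$

Subtracting gives $f-g\ge\Delta-L_{u,u'}$, where

$$L_{u,u'}(y)=\beta(u-u')+k(y-u)_++k(u'-y)_+ .$$

For fixed $y$, this function is convex in $(u,u')\in[0,1]^2$. Its values at the four corners are

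$$L_{1,0}=\beta,\qquad L_{0,1}=k-\beta,\qquad L_{0,0}=ky,\qquad L_{1,1}=k(1-y).$$

Thus $L_{u,u'}\le\max\{\beta,k\}<\theta\le\Delta$. In particular, $f-g>0$.

The function

$$J(u,u')=\int_0^1\frac{dy}{\Delta-L_{u,u'}(y)},$$

with $\Delta$ held fixed, is also convex on the square. Its corner values are

$$\frac1{\Delta-\beta},\qquad\frac1{\Delta-k+\beta},\qquad\frac1k\log\frac{\Delta}{\Delta-k}\quad\text{(twice)} .$$

These are at most $1/v$ because $\Delta$ is at least $\theta_1(s\omega)$, $\theta_2(s\omega)$ and $\theta_3(s\omega)$, respectively. Hence $J\le1/v$ on the whole square.

We next obtain the reverse inequality. Integrating the bound on $R_i$ along the segment from $\xi'$ to $\xi$ gives

$$\pi\big(f(y)-g(y)\big)\le vw\,d_i\big(x_i(l+\pi y)\big).$$

Let $Y$ be the set of $y\in[0,1]$ at which the demand is interior. Then

$$w=\int_Y\frac{\pi\,dy}{d_i}\le vw\int_Y\frac{dy}{f-g}.$$

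Combining the estimates yields

$$\frac1v\le\int_Y\frac{dy}{f-g}\le\int_0^1\frac{dy}{f-g}\le J(u,u')\le\frac1v .$$

So $Y$ has full measure and, by continuity, both inequalities in (8) are equalities for all $y$. It follows that $f$ has slope $\beta$ on $(0,u)$ and $g$ has slope $\beta$ on $(u',1)$.

If either interval were nonempty, $C_{ii}$ would vanish on a nondegenerate segment parallel to the $i$th axis. This contradicts strict convexity. Hence $(u,u')=(0,1)$, and $J(0,1)=1/v$ gives $\Delta=k-\beta+v=\theta_2(s\omega)$. ∎

**Nested intervals.** Fix a run and an epoch sequence. Prices are bounded, because each is a convex combination of an initial price and marginal costs.

Let $P_i(k)$ be the smallest closed interval containing $p_i(t)$ for all $t\ge t_{2k}$, and let $X_i(k)=x_i(P_i(k))$. Denote their lengths by $\pi_i(k)$ and $w_i(k)$. Both families are nested.

Every price held at a time $t\ge t_{2k+2}$ was produced by an update at or after $t_{2k+1}$. That update used data from times at least $t_{2k}$. Hence

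$$\pi_i(k+1)\le\operatorname{diam}T_i\Big(P_i(k)\times\prod_{j\ne i}X_j(k)\Big). \tag{9}$$

Let $P_i=\bigcap_kP_i(k)$ and $X_i=x_i(P_i)$, with lengths $\pi_i$ and $w_i$. By compactness and continuity,

$$\pi_i\le\operatorname{diam}T_i\Big(P_i\times\prod_{j\ne i}X_j\Big), \tag{10}$$

and this diameter is attained.

**Proof of Theorem 1 (sufficiency):** Choose $i$ with the largest $w_i$, and suppose $w_i>0$. Lemma 1 applies with $s=1$. Since $\theta(\omega)\le1$ and $\theta_2(\omega)<1$, the diameter in (10) is strictly less than $\pi_i$, a contradiction.

Thus every $X_i$ is a single point $\bar x_i$. Now (10) gives $\pi_i\le\beta\pi_i$, so the prices converge to some $\bar p$. Passing to the limit in (3) gives $\bar p=\nabla C(\bar x)$, and we also have $\bar x_i=x_i(\bar p_i)$. Hence $\bar x=x^*$ and $\bar p=p^*$. ∎

**Proof of Proposition 2:** By compactness, there is $\sigma\in(0,1)$ such that $R_i-C_{ii}\le\sigma d_i$ and $\gamma(C_{ii}+R_i)\le\sigma d_i$ everywhere. Choose $i$ with the largest $w_i$. As above, it suffices to contradict (10) when $w_i>0$.

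Write $P_i=[l,r]$, and take two points $(p',\xi')$ and $(p,\xi)$ of the set in (10). We join them by a path whose legs are *active* or *passive*.

- If $p'\ge p$, the price rises to $r$, falls to $l$, and rises to $p$. Only the falling leg is active.
- If $p'<p$, the price visits $p',l,p',p,r,p$ in this order. The two falling legs and the leg from $p'$ to $p$ are active.

In both cases, the active legs cover $[l,r]$ once, so $x_i$ travels a total distance $w_i$ on them. On active legs, we move the other demands by $(\xi-\xi')|dx_i|/w_i$. On passive legs, we hold them fixed. No other demand then moves faster than $x_i$.

Since $d_i|dx_i|\le|dp|$, the increase of $T_i$ per unit of price travelled is at most $\beta$ on a passive leg, $\sigma-\beta$ on a falling leg, and $\beta+\gamma\sigma$ on an active rising leg.

In the first case, the passive legs have total length at most $\pi_i$, so the total increase is at most $\sigma\pi_i$. In the second case, it is at most

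$$\sigma\big(\pi_i-(p-p')\big)+(\beta+\gamma\sigma)(p-p').$$

Both bounds are less than $\pi_i$, contradicting (10). ∎

## Appendix C: The Oscillating Examples

**Proof of Proposition 3:** Put $q_i=e^{-x_i}=d_i(x_i)$ and $u=\frac1n\sum_jq_j\in[e^{-\ell},1]$. Then $\Gamma'(u)=\kappa_0+\omega_0\log u\in[0,\kappa_0]$, and

$$c_i=\kappa_0+1-\Gamma'(u)q_i,\qquad\nabla^2C=\Gamma'(u)\operatorname{diag}(q)+\frac{\omega_0}{nu}\,qq^{\mathsf T}.$$

The cost is increasing. Its Hessian is positive definite except at one corner of the box, so it is strictly convex. We also have $R_i\le\omega_0q_i$ and $C_{ii}\le(\kappa_0+\eta)q_i$, which proves membership in the class.

By symmetry, all users always have a common price $\kappa_0+y$. The corresponding $q$ is the projection of $y$ onto $[e^{-\ell},1]$, and an update takes the form

$$y\leftarrow\beta y+\gamma\big(1-\Gamma'(u)q\big).$$

The interval $[1-\kappa_0,1]$ is invariant and contains the initial value $e^{-\ell}$.

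Suppose that a period starts with $y\le e^{-\ell}$, so that every demand is $\ell$. During the first $m$ updates, $u\le e^{-\ell}+1/n$. Hence

$$0\le\Gamma'(u)q\le\omega_0\log(1+e^\ell/n)\le\eta .$$

After these updates, $0\le1-y\le\beta^m\kappa_0+\eta=\zeta$. By (7), $q=y$, and the demand is at most $-\log(1-\zeta)$.

In the synchronous update, $u=q=y$. Using $-y\log y\le1-y$, we bound the new value by

$$\beta y+\gamma-\gamma\kappa_0y-\gamma\omega_0y\log y\le1-\gamma\kappa_0+(1-y)(\gamma\kappa_0+\gamma\omega_0-\beta).$$

The last factor is positive, since $\gamma(\kappa_0+\omega_0)\ge\gamma\kappa_0/(1-e^{-\ell})>1$. By (7), the new value is at most $e^{-\ell}$. Induction on the periods completes the proof. ∎

**A sign matrix.** For a power of two $N\ge2$, let

$$S=H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

where $H$ is the Sylvester–Hadamard matrix of order $N/2$. Then $S$ is symmetric, has entries $\pm1$ and zero row sums, and has spectral norm $\sqrt{2N}$.

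**Proof of Theorem 1 (necessity):** We treat the three constraints separately.

*Case 1: $\gamma\kappa>1-e^{-\kappa/\omega}$.* Take $\omega_0=\omega$, and take $\kappa_0<\kappa$ close enough to $\kappa$ that the strict inequality persists. For large $n$ and $m$, Proposition 3 gives a nonconvergent run in $\mathcal P(\kappa,\omega)$.

For the other two cases, use the box $[-1,1]^n$ with

$$U_i=\alpha x_i-\tfrac12x_i^2,\qquad C=\alpha\sum_ix_i+\tfrac12x^{\mathsf T}Ax,$$

where $\alpha$ is large enough to make these functions increasing. With $y_i=\alpha-p_i$, the demand is the projection of $y_i$ onto $[-1,1]$.

*Case 2: $\gamma(1+\kappa+\omega)\ge2$.* Let $A$ have diagonal entries $\kappa$ and off-diagonal entries $\omega/(n-1)$. It is positive definite for large $n$. Start every $y_i$ at $\gamma(\kappa+\omega)/(2-\gamma)\ge1$. Each synchronous step then replaces $y$ by $-y$.

*Case 3: $\omega>1$.* Choose $0<\lambda<\min\{\kappa,1,\omega-1\}$, and then $N$ with $\omega\sqrt{2/N}<\lambda$. The matrix

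$$A=\lambda I+\frac\omega N\begin{pmatrix}0&S\\S&0\end{pmatrix}$$

is positive definite, and the problem satisfies (2).

Suppose that user $i$ is updated repeatedly with fixed readings $\xi$, and put $g=\sum_{j\ne i}A_{ij}\xi_j$. Its update is a scalar contraction, and its demand tends to the projection of $-g/(1+\lambda)$ onto $[-1,1]$.

Start at $y=\mathbf 1$. Reading the initial demands gives $g=0$, so we can bring all users to a common demand $z$ with $\omega(1-z)>1+\lambda$. Reading $1$ or $z$ according to the signs in row $i$ then gives either of the values $g=\pm\omega(1-z)/2$. In one finite phase, every user can therefore be driven above $1/2$ and below $-1/2$.

Reading these two values from the previous phase gives $|g|\ge\omega/2$ with either sign. The phase can thus be repeated forever, and the read times tend to infinity. ∎

## Appendix D: Proofs of Sec. VI

**A bound on the loss.** Whenever $x_i=x_i(p_i)$ for all $i$,

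$$\mathrm{SW}(x^*)-\mathrm{SW}(x)\le(1+\kappa+\omega)\sum_i|p_i-p_i^*|\,|x_i-x_i^*|. \tag{11}$$

To prove this, write $D_F=F(x)-F(x^*)-\nabla F(x^*)^{\mathsf T}(x-x^*)$ and

$$G_i=U_i(x_i^*)-U_i(x_i)+p_i^*(x_i-x_i^*).$$

The loss equals $\sum_iG_i+D_C$. Optimality of $x_i^*$ at price $p_i^*$ gives $D_{-U_i}\le G_i$. Optimality of $x_i$ at price $p_i$ gives $G_i\le(p_i^*-p_i)(x_i-x_i^*)$.

By (2) and diagonal dominance, $\nabla^2C\preceq(\kappa+\omega)\operatorname{diag}(d_i)$. Hence $D_C\le(\kappa+\omega)\sum_iD_{-U_i}$, and (11) follows.

**Proof of Theorem 2(a):** Choose $s>1$ such that $\bar\theta:=\theta(s\omega)<1$. Let $\nu\ge1$ be the least number satisfying

$$\gamma\omega n\,s^{-\nu}\le(1-\bar\theta)/2 .$$

Then $\nu=O(\log n)$. Using the intervals of Appendix B, put $M(k)=\max_i\pi_i(k)w_i(k)^\nu$. Normalization gives $M(0)\le1$.

Fix $k$ and a user $i$ with $w_i(k)>0$. Call user $j$ *wide* if $w_j(k)>s\,w_i(k)$. By symmetry of the Hessian, $|C_{ij}|\le\omega d_j$. Moving the demand of user $j$ within $X_j(k)$ therefore changes $T_i$ by at most

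$$\gamma\omega\int_{X_j(k)}d_j(z)\,dz\le\gamma\omega\,\pi_j(k).$$

To bound the diameter in (9), first move the wide coordinates, and then apply Lemma 1 to the remaining change. This gives

$$\pi_i(k+1)\le\bar\theta\,\pi_i(k)+\gamma\omega\sum_{j\text{ wide}}\pi_j(k).$$

Multiply by $w_i(k+1)^\nu\le w_i(k)^\nu$. For each wide $j$, we have $\pi_j(k)w_i(k)^\nu\le s^{-\nu}M(k)$. Users with $w_i(k)=0$ contribute nothing to $M(k+1)$. Hence

$$M(k+1)\le\big(\bar\theta+\gamma\omega ns^{-\nu}\big)M(k)\le\frac{1+\bar\theta}{2}\,M(k).$$

Since $\pi_i(k)\le1$ and $\nu\ge1$, we have $\pi_i(k)w_i(k)\le M(k)^{1/\nu}$. By Theorem 1, $P_i(k)$ contains $p_i^*$. For all $t\ge t_{2k}$, inequality (11) now gives

$$\frac{\mathrm{SW}(x^*)-\mathrm{SW}(x(t))}{n}\le(1+\kappa+\omega)\Big(\frac{1+\bar\theta}{2}\Big)^{k/\nu},$$

which proves (a). ∎

**Proof of Theorem 2(b):** Choose $0<\lambda\le\min\{\kappa/2,\omega,1/4\}$ such that $\mu:=\beta-\gamma\lambda\ne0$. Note that $|\mu|<1$. Put $\rho=\lambda/50$.

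*Step 1: the problem.* There are groups $k=0,\dots,K$, each containing $N$ users, where $N\ge8$ is a power of two and $K\ge1$. Put

$$r_k=\rho^k,\qquad\delta_k=(N/2)^{(k-K)/2}\le1 .$$

Group $k$ has demand vector $x^k\in[-r_k,r_k]^N$ and utilities $2x-h_k(x)$, where

$$h_k(x)=\tfrac12\delta_kx^2\quad(k\ge1),\qquad h_0(x)=\tfrac12\delta_0x^2+\frac{x^{Q+1}}{Q+1}.$$

Here $Q\ge3$ is an odd integer with $0.9^Q\le\delta_0$. In every group, $h_k''\ge\delta_k$.

For $k\ge1$, define

$$z^k=\frac{Sx^{k-1}}{Nr_{k-1}},\qquad\Phi_k=-8\delta_kr_k\sum_{i=1}^Nx_i^k\,(z_i^k)^2 .$$

The cost is

$$C=\sum_{k,i}\big(2x_i^k+\lambda h_k(x_i^k)\big)+\Phi,\qquad\Phi=\sum_{k=1}^K\Phi_k .$$

*Step 2: membership in the class.* On the box, $|z_i^k|\le1$ and $\|z^k\|_1\le\sqrt N\|z^k\|_2\le\sqrt{2N}$. The nonzero second derivatives of $\Phi_k$ are

$$\frac{\partial^2\Phi_k}{\partial x_i^k\,\partial x_j^{k-1}}=-\frac{16\rho\delta_k}{N}z_i^kS_{ij},\qquad\frac{\partial^2\Phi_k}{\partial x_j^{k-1}\,\partial x_l^{k-1}}=-\frac{16\rho^2\delta_k}{N^2}\sum_i\frac{x_i^k}{r_k}S_{ij}S_{il}.$$

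Entries of the first kind have absolute sum at most $16\rho\delta_k$ in a row of group $k$. In a row of group $k-1$, their absolute sum is at most $16\rho\delta_k\sqrt{2/N}=16\rho\delta_{k-1}$.

For the second kind, note that $\|Sv\|_1\le N\sqrt{2N}$ whenever $\|v\|_\infty\le1$. These entries therefore have absolute row sum at most $16\rho^2\delta_{k-1}$.

In total, a row of $\nabla^2\Phi$ belonging to group $k$ has absolute sum at most $48\rho\delta_k<\lambda\delta_k$. Thus $\nabla^2C$ is positive definite, $C_{ii}\le2\lambda d_i$ and $R_i\le\lambda d_i$. This proves (2).

Since $\nabla\Phi(0)=0$ and $|h_k'|<2$, the utilities are increasing and the marginal costs lie in $[1,3]$. The function $C-2\sum_{k,i}x_i^k$ is convex, and it vanishes at $0$ together with its gradient. Consequently $x^*=0$, and

$$\mathrm{SW}(x^*)-\mathrm{SW}(x)\ge\sum_{k,i}h_k(x_i^k). \tag{12}$$

*Step 3: a synchronous phase.* Write each price as $2-y$. Start group $0$ at $y=1$ and all other groups at $y=0$, and run synchronously.

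Because $S$ has zero row sums, every $z^k$ remains zero. Groups $k\ge1$ stay at zero. In group $0$, we have $h_0'(x)=y=\mu^t$ at time $t$.

Continue until the last time $T$ at which $|\mu|^T\ge2\delta_0$. Each of these $T$ steps is an epoch. Since $h_0'(0.9)<2\delta_0$, the common demand $v$ of group $0$ at time $T$ satisfies $|v|\ge0.9$.

*Step 4: passing the disturbance along the chain.* Update only group $0$ until its common demand $v'$ satisfies $|v'|\le0.1$.

Next, update only group $1$. User $i$ reads $v$ from user $j$ of group $0$ if $S_{ij}=1$, and reads $v'$ otherwise. All its other readings are current. It therefore sees $|z_i^1|=|v-v'|/2\ge0.4$.

While group $k+1$ is at zero, the gradient of $\Phi_{k+1}$ with respect to $x^k$ vanishes. An update in group $k\ge1$ then has the form

$$y\leftarrow\beta y+\gamma\delta_k\big(8r_k(z_i^k)^2-\lambda x_i^k\big).$$

If $|z_i^k|\ge0.4$, the bracket is at least $1.03\,r_k$. After finitely many updates, the demand equals $r_k$.

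Each user of group $1$ has now held both demands $0$ and $r_1$. Reading these values according to the signs of $S$ gives $z_i^2=1/2$, so group $2$ can be driven to $r_2$. Continuing in this way, we drive all of group $K$ to $r_K$. By (12), the loss at that moment is at least $N\rho^{2K}/2$.

Every reading in this step comes from a time at least $T$. Afterwards we resume synchronous execution. The result is a valid schedule, with an epoch sequence satisfying $t_k=k$ for $k\le T$.

*Step 5: the parameters.* Let $K$ be the largest integer such that

$$\frac{\rho^{2K}}{24(K+1)}>\varepsilon .$$

For small $\varepsilon$, we have $K=\Theta(\log(1/\varepsilon))$ and $K+1\le\frac12\log(1/\varepsilon)\le\frac12\sqrt n$.

Let $N$ be the largest power of two with $N(K+1)\le n$. Then $N>n/(2(K+1))\ge\sqrt n$. Fill the remaining places with uncoupled users on $[-1,1]$, each with utility $2x-x^2/2$, cost $2x+\lambda x^2/2$ and initial price $2$.

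Dividing quantities by $2$ and prices by $3$ normalizes the problem and divides the loss by $6$. At some time after $t_T$, the loss per user is therefore at least $\rho^{2K}/(24(K+1))>\varepsilon$. Hence

$$E(n,\varepsilon)>T=\left\lfloor\frac{\frac K2\log(N/2)-\log2}{\log(1/|\mu|)}\right\rfloor\ge A_1\log n\,\log(1/\varepsilon),$$

provided that $\varepsilon_0$ and $A_1$ are small enough. ∎

**Proof of Theorem 2(c):** For synchronous execution, Proposition 1(a) gives $\|p(t)-p^*\|_1\le n\theta_0^t$. Apply (11) with $|x_i-x_i^*|\le1$.

For the Jacobi algorithm, Proposition 1(b) gives $\|x(t)-x^*\|_\infty\le\omega^t$. By the first-order conditions, the $i$th coordinate of $x(t)$ is the demand at the price $c_i\big(x_i(t),x_{-i}(t-1)\big)\in[0,1]$. Apply (11) with $|p_i-p_i^*|\le1$. ∎
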